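\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\Kj}{K_{\rm joint}}
\newcommand{\Ks}{K_{\rm seq}}

\title{On the oracle complexity of misspecified convex optimization\\ and the value of simultaneous learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a convex function $f(x,\theta^*)$ whose parameter $\theta^*$ is learnt while the optimization runs. Throughout, the problems are unconstrained, the dimensions are unrestricted, the methods are deterministic, and $f$ is Lipschitz in $\theta$ uniformly in $x$.

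In the first part, $f$ is Lipschitz in $x$, and we determine the exact minimax error after any number $K$ of rounds. If estimates of $\theta^*$ arrive with prescribed accuracies, this error solves a water-filling equation. If $\theta^*$ minimizes a smooth strongly convex function known through a first-order oracle, it is the value of an explicit convex program, and we give a scheme that attains it. In the latter case learning adds $\Theta(K^{-3/2}\ln K)$ to the classical error, whereas the joint subgradient scheme of Ahmadi and Shanbhag adds $\Theta(1/K)$.

In the second part, we compare joint schemes with sequential ones, which learn first and optimize afterwards. For Lipschitz objectives and prescribed accuracies, the best sequential scheme needs at most $e/(e-1)$ times the optimal number of rounds, plus one, and this constant is sharp. Under strongly convex learning, the best sequential scheme needs three times as many rounds beyond the classical complexity as the best joint scheme, up to a bounded term. The factor three holds for both Lipschitz and smooth objectives.
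\end{abstract}

\section{Introduction}
Complexity results in convex optimization usually assume that the oracle describes the function to be minimized. This assumption fails when the objective contains a parameter that is still being estimated. A simple example illustrates the difficulty.

\medskip\noindent{\bf Dispatch with estimated costs:} An operator schedules generators whose piecewise linear cost curves are fitted by a large least-squares problem. Scheduling steps taken early use poor cost curves. Waiting for good curves leaves the scheduler idle. The operator must decide when to start and how much to trust each step.

\medskip
Ahmadi and Shanbhag~\cite{AS} formalized such settings as a pair of problems,
\begin{equation}\tag{${\cal C}(\theta^*)$}
f^*\triangleq\min_x\ f(x,\theta^*),
\end{equation}
where $\theta^*$ solves
\begin{equation}\tag{${\cal L}$}
\min_\theta\ g(\theta).
\end{equation}
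Their joint schemes take one step on each problem in every round. Suppose that $f$ is $M$-Lipschitz in $x$ and Lipschitz in $\theta$, that a minimizer lies within distance $R$ of the starting point, and that $g$ is smooth and strongly convex. They bound the error after $K$ rounds by
\begin{equation}\label{eq:AS}
\frac{MR}{\sqrt{K+1}}+\|\theta_0-\theta^*\|\,{\cal O}\Big(\frac1K+q_g^K\Big),\qquad q_g<1,
\end{equation}
see \cite[Section 2.2]{AS}. The first term cannot be reduced even if $\theta^*$ is known. We determine how far the second can be reduced. We also determine how much joint schemes can gain over the sequential approach, which is the comparison that motivates~\cite{AS}.

\subsection{Related avenues}
Three lines of work bear on these questions.

\paragraph{Joint schemes:} Stochastic problems are treated in~\cite{JS} and misspecified constraints in~\cite{AAS}. Ho-Nguyen and K{\i}l{\i}n\c{c}-Karzan~\cite{HK} recover most of the rates of~\cite{AS} from regret bounds, extend them to proximal setups, and cover nonsmooth strongly convex objectives. These are upper bounds. We know of no published lower bound that isolates the learning term in \eqref{eq:AS}.

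\paragraph{Exact complexity:} For a single correctly specified problem, the minimax error is known exactly for Lipschitz functions~\cite{DTeb} and for smooth functions~\cite{KF,Drori}. For smooth strongly convex functions, the minimax distance to the solution is attained by the information-theoretic exact method (ITEM)~\cite{TD,DT}; function values are treated in~\cite{Drori26}. We use the hard functions of \cite{DTeb,Drori,DT} and the resisting oracle of~\cite{NY}. We add two ingredients. One is a coupling that makes the hard objective depend on the hard learning problem. The other is a variant of ITEM that is exactly optimal for any nonnegatively weighted sum of squared errors along the trajectory.

\paragraph{Inexact oracles:} A subgradient of $f(\cdot,\theta_k)$ is an approximate subgradient of $f(\cdot,\theta^*)$, and the resulting upper bounds are classical~\cite{Kiwiel}. Inexact accelerated methods are analyzed in \cite{DGN,SLB,ZG}, and adversarial perturbations of subgradients in~\cite{GV}. In our setting the errors are constrained by a single function $f(x,\theta)$. They also depend on how the method learns and where it evaluates $f$, and a lower bound must cover all of these choices.

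\subsection{Contributions and outline}
All results concern deterministic methods for unconstrained problems of unrestricted dimension, with $f$ being $L$-Lipschitz in $\theta$.

\medskip\noindent{\bf (i) Exact minimax errors:} Section~\ref{sec:ns} treats Lipschitz objectives. If the estimate supplied in round $k$ is accurate to within $r_k$, with $r_k$ known and nonincreasing, then the minimax error is the positive root $\eps$ of
\[
\eps^2+\sum_{k<K}(\eps-2Lr_k)_+^2=M^2R^2
\]
(Theorem~\ref{thm:presc}). If the method must itself minimize a smooth strongly convex $g$, then the minimax error is the largest such root over an explicit family of accuracy profiles (Theorem~\ref{thm:exact}). The optimal replacement for the second term of \eqref{eq:AS} has order $K^{-3/2}\ln K$, and we find its constant. An example shows that the scheme of~\cite{AS} does incur a term of order $1/K$.

\medskip\noindent{\bf (ii) Joint versus sequential schemes:} Section~\ref{sec:seq} proves the sharp ratio $e/(e-1)$ for Lipschitz objectives and prescribed accuracies (Theorem~\ref{thm:ratio}). For strongly convex learning it proves the joint and sequential entries of Table~\ref{tab} (Theorem~\ref{thm:three}). The second row addresses the question in \cite[Section 5]{AS} about the effect of learning on accelerated methods. That row assumes no fixed Lipschitz constant for $\nabla_xf$ in $\theta$, so its lower bounds are not claimed for the narrower smooth class of~\cite{AS}.

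\begin{table}[htbp]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Objective & Best joint scheme & Best sequential scheme & Subgradient scheme of \cite{AS}\\ \hline
Lipschitz & $\ell+{\cal O}(1)$ & $3\ell+{\cal O}(1)$ & $\Theta(1/\eps)$\\ \hline
Smooth & $\ell/2+{\cal O}(1)$ & $3\ell/2+{\cal O}(1)$ & --\\ \hline
\end{tabular}
\caption{Rounds needed for error $\eps$ beyond those needed when $\theta^*$ is known. Here $\ell=\ln(1/\eps)/\ln(1/\rho)$, where $\rho$ is the optimal linear rate for $({\cal L})$.}\label{tab}
\end{table}

\section{Misspecified nonsmooth convex optimization}\label{sec:ns}
We begin with the assumptions, including the smooth case needed in Section~\ref{sec:seq}. The constants $L,R,M,G_f,D,\eta,G_g$ are positive and known to the method.

\begin{assumption}\label{a:f}
The function $f:\R^n\times\R^m\to\R$ is convex in $x$, and $|f(x,\theta)-f(x,\theta')|\le L\|\theta-\theta'\|$ for all $x,\theta,\theta'$. Some minimizer $x^*$ of $f(\cdot,\theta^*)$ satisfies $\|x^*\|\le R$.
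\end{assumption}

\begin{assumption}\label{a:x}
{\rm (a)} Each $f(\cdot,\theta)$ is $M$-Lipschitz; or {\rm (b)} each $f(\cdot,\theta)$ has a $G_f$-Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{a:l}
{\rm (a)} Numbers $r_0\ge r_1\ge\dots\ge0$ are known, and before round $k$ the method receives a vector $\tilde\theta_k$ with $\|\tilde\theta_k-\theta^*\|\le r_k$; or {\rm (b)} $\theta^*$ minimizes an $\eta$-strongly convex function $g$ with $G_g$-Lipschitz gradient, where $\eta<G_g$ and $\|\theta^*\|\le D$.
\end{assumption}

In round $k=0,\dots,K-1$, a method chooses a pair $(x_k,\theta_k)$ and receives $f(x_k,\theta_k)$ and some $d_k\in\partial_xf(x_k,\theta_k)$. Under Assumption~\ref{a:l}(b) it also chooses $y_k$ and receives $g(y_k)$ and $\nabla g(y_k)$. These choices, and the final output $\hat x$, are arbitrary deterministic functions of $K$ and the information received earlier. The error is $f(\hat x,\theta^*)-f^*$. We write ${\cal E}_K$ for the infimum over methods of the worst error over instances. An instance includes the dimensions and the rule that selects subgradients. The criterion in~\cite{AS} evaluates $f$ at the last estimate instead of $\theta^*$, which changes the error of their scheme by a geometrically small amount.

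\subsection{Learning with prescribed accuracy}
For $\delta\in\R_+^K$, put $\delta_K\triangleq0$ and let the \emph{water level} $W(\delta)$ be the unique $\eps>0$ with
\begin{equation}\label{eq:W}
\sum_{k=0}^{K}(\eps-\delta_k)_+^2=M^2R^2.
\end{equation}
Let $\lambda(\delta)\in\R^{K+1}$ be the probability vector proportional to $((W(\delta)-\delta_k)_+)_{k\le K}$.

\begin{lemma}\label{lem:W}
We have $W(\delta)=\min_\lambda\{MR\|\lambda\|+\sum_k\lambda_k\delta_k\}$ over probability vectors $\lambda$, and $\lambda(\delta)$ attains the minimum. The function $W$ is concave, nondecreasing and continuously differentiable, with $\partial W/\partial\delta_k=\lambda_k(\delta)$.
\end{lemma}
\begin{proof}
By the Cauchy--Schwarz inequality, $\sum_k\lambda_k(W(\delta)-\delta_k)\le MR\|\lambda\|$, with equality at $\lambda(\delta)$. This gives the formula, and with it concavity and monotonicity. The derivative follows from the implicit function theorem applied to \eqref{eq:W}.
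\end{proof}

\begin{algorithm}[{\bf Weighted subgradient scheme}]\label{alg:sub}
Given a probability vector $(\lambda_0,\dots,\lambda_K)$ and estimates $\theta_k$, set $x_0=0$ and
\[
x_{k+1}:=x_k-\gamma_kd_k,\qquad \gamma_k:=\frac{R\lambda_k}{M\|\lambda\|},\qquad \hat x:=\sum_{k=0}^K\lambda_kx_k .
\]
\end{algorithm}

The next bound is the usual one for approximate subgradients~\cite{Kiwiel,AS}.

\begin{lemma}\label{lem:sub}
Under Assumptions~\ref{a:f} and~\ref{a:x}(a), the error of Algorithm~\ref{alg:sub} is at most
$MR\|\lambda\|+2L\sum_{k<K}\lambda_k\|\theta_k-\theta^*\|$.
\end{lemma}
\begin{proof}
For the analysis, take one more step with $\theta_K=\theta^*$. For $k\le K$,
\[
f(x_k,\theta^*)-f^*\le\ip{d_k}{x_k-x^*}+2L\|\theta_k-\theta^*\|.
\]
Expanding $\|x_{k+1}-x^*\|^2$ and summing gives $\sum_k\gamma_k\ip{d_k}{x_k-x^*}\le\frac12(R^2+M^2\sum_k\gamma_k^2)=R^2$. Multiply by $M\|\lambda\|/R$ and apply Jensen's inequality.
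\end{proof}

For lower bounds, an adversary builds the instance while the method runs. We say that it \emph{hides $\theta^*$ at levels $r_0,\dots,r_{K-1}$} if two conditions hold. First, the learning information it supplies is consistent with one instance of Assumption~\ref{a:l}, fixed at the end. Second, once $\theta_k$ is announced, the number $\|\theta_k-\theta^*\|$ is already determined and is at least $r_k$.

Both of our adversaries fix numbers $U_j\ge0$ in advance and take $\theta^*=\sum_{j<K}\sqrt{U_j}\,e_j\in\R^{3K}$. They choose the unit vector $e_k$ after the queries of round $k$ are announced, orthogonal to $e_0,\dots,e_{k-1}$ and to all $\theta_i,y_i$ with $i\le k$. Then
\begin{equation}\label{eq:hide}
\|\theta_k-\theta^*\|^2=\Big\|\theta_k-\sum_{j<k}\sqrt{U_j}\,e_j\Big\|^2+T_k,\qquad T_k\triangleq\sum_{j=k}^{K-1}U_j .
\end{equation}

The following lemma turns a hidden parameter into a hard objective. Under Assumption~\ref{a:x}(a), read $1/G_f$ as $0$.

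\begin{lemma}[{\bf Hard objective}]\label{lem:obj}
Suppose $\theta^*$ is hidden at levels $r_k$. Let $a_j,u_j,\delta_j\ge0$, $0\le j\le K$, and $H_j\triangleq a_ju_j+\delta_j$ satisfy
\[
\delta_0\ge\dots\ge\delta_K=0,\qquad \sum_ju_j^2\le R^2,\qquad \delta_k\le2Lr_k,\quad H_{k+1}\le H_k-\frac{a_k^2}{G_f}\quad(k<K).
\]
Under Assumption~\ref{a:x}(a), let also $a_j\le M$. Then every $K$-round method has error at least $H_K-a_K^2/(2G_f)$ on some instance.
\end{lemma}
\begin{proof}
Write $x_K=\hat x$. Once $x_k$ is announced, choose a unit vector $\xi_k\in\R^{2K+2}$ orthogonal to $\xi_0,\dots,\xi_{k-1}$ and $x_0,\dots,x_k$. With $\vartheta=2L\|\theta-\theta^*\|$, define
\[
l_j(x,\theta)=a_j\big(u_j-\ip{x}{\xi_j}\big)+\min\{\delta_j,\vartheta\}-\frac\vartheta2\quad(j\le K),\qquad l_{K+1}(x,\theta)=-\frac\vartheta2 .
\]
In case (a), let $f=\max_jl_j$, and let the oracle return the gradient of the first maximal piece. In case (b), let
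$f(x,\theta)=\min_p\{\max_jl_j(p,\theta)+\frac{G_f}2\|p-x\|^2\}$.

Each $l_j$ is $\frac12$-Lipschitz in $\vartheta$, so $f$ is $L$-Lipschitz in $\theta$. The function $f(\cdot,\theta^*)$ is nonnegative and vanishes at $x^*=\sum_ju_j\xi_j$. Thus Assumptions~\ref{a:f} and~\ref{a:x} hold.

We check that the answer in round $k$ can be computed from $l_0,\dots,l_k$ alone. In case (a), put $p=x_k$. In case (b), let $p$ be the minimizer defining $f(x_k,\theta_k)$ when only these pieces are kept; then $G_f(p-x_k)$ is a convex combination of $a_0\xi_0,\dots,a_k\xi_k$. In both cases $\ip p{\xi_k}\le a_k/G_f$, and $\ip p{\xi_j}=0$ for $j>k$. At $\theta_k$ we have $\vartheta\ge\delta_j$ for all $j\ge k$. With $H_{K+1}=0$, it follows that
\[
l_k(p,\theta_k)\ \ge\ H_k-\frac{a_k^2}{G_f}-\frac\vartheta2\ \ge\ H_j-\frac\vartheta2\ =\ l_j(p,\theta_k)\qquad(j>k).
\]
In case (a), the first maximal piece therefore has index at most $k$. In case (b), the full maximum dominates the truncated one and agrees with it at $p$. Hence $p$ is also the minimizer for the full maximum, and both the value and the gradient $G_f(x_k-p)$ are unchanged. Since $\vartheta$ is already determined, all answers agree with the final instance.

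Finally, $\ip{\hat x}{\xi_K}=0$. Keeping only the piece $l_K$ gives $f(\hat x,\theta^*)\ge H_K-a_K^2/(2G_f)$.
\end{proof}

\begin{theorem}[{\bf Minimax error for prescribed accuracy}]\label{thm:presc}
Under Assumptions~\ref{a:f}, \ref{a:x}(a) and~\ref{a:l}(a), we have ${\cal E}_K=W(\delta)$, where $\delta_k=2Lr_k$ for $k<K$. Algorithm~\ref{alg:sub} with $\lambda=\lambda(\delta)$ and $\theta_k=\tilde\theta_k$ attains this value.
\end{theorem}
\begin{proof}
The upper bound follows from Lemmas~\ref{lem:W} and~\ref{lem:sub}. For the lower bound, choose $U_j$ so that $T_k=r_k^2$, and supply $\tilde\theta_k=\sum_{j<k}\sqrt{U_j}e_j$. By \eqref{eq:hide}, this hides $\theta^*$ at levels $r_k$. Put $\eps=W(\delta)$. Apply Lemma~\ref{lem:obj} with $a_j=M$, $u_j=(\eps-\delta_j)_+/M$, and $\min\{\delta_j,\eps\}$ in place of $\delta_j$. Then every $H_j$ equals $\eps$, and $\sum_ju_j^2=R^2$ by \eqref{eq:W}.
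\end{proof}

\noindent{\bf Remark:} The optimal steplengths are $\gamma_k=(\eps-\delta_k)_+/M^2$. They vanish until $\delta_k$ falls below the final error, and they are nondecreasing in $k$.

\subsection{Strongly convex learning}
We now let the method control the learning as well. Write
\[
q=\eta/G_g,\qquad s=\sqrt q,\qquad \rho=1-s,\qquad \sigma=\eta/(1-q).
\]
It is not enough to insert the minimax learning error of each round into Theorem~\ref{thm:presc}, because the hardest learning problem depends on the round. We need the error profiles that a single problem can force.

\begin{definition}[{\bf Admissible profiles}]
Let ${\cal A}_K$ be the set of $(U,P)\in\R_+^K\times\R_+^K$ such that $\sum_kU_k\le D^2$ and, with $P_K=0$,
\begin{equation}\label{eq:adm}
P_{k+1}\le(1+q)P_k-U_k-qP_k^2/U_k\qquad(0\le k<K).
\end{equation}
Here $0/0=0$ and $t/0=\infty$ for $t>0$. The tails $T_k$ are defined as in \eqref{eq:hide}.
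\end{definition}

For $U_k>0$, the right side of \eqref{eq:adm} equals $(P_k-U_k)(1-qP_k/U_k)$. Hence $qP_k\le U_k\le P_k$ and $P_{k+1}\le P_k-U_k$, and these also hold when $U_k=0$. The function $P^2/U$ is closed and convex, so ${\cal A}_K$ is compact and convex. It contains the profile
\begin{equation}\label{eq:geo}
P_k=D^2\rho^{2k},\qquad U_k=sP_k\qquad(k<K).
\end{equation}
Up to a change of variables, \eqref{eq:adm} is the condition of \cite[Theorem 4]{DT}. We need the corresponding hard function in every round, so we give a short direct construction.

\begin{lemma}[{\bf Hard learning problem}]\label{lem:learnlow}
Under Assumption~\ref{a:l}(b), $\theta^*$ can be hidden at levels $\sqrt{T_k}$ for every $(U,P)\in{\cal A}_K$.
\end{lemma}
\begin{proof}
Put $\omega_j=\sqrt{U_j}$ and $v_j=P_j/\omega_j\ge\omega_j$. Let $c_j=\sum_{i<j}\omega_ie_i+v_je_j$ for $j<K$, and $c_K=\theta^*$. Define
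\[
\phi_j(p)=\tfrac12\|p-c_j\|^2-\tfrac12\|\theta^*-c_j\|^2,\qquad
g(y)=\min_p\Big\{\sigma\max_{j\le K}\phi_j(p)+\frac{G_g}2\|p-y\|^2\Big\}.
\]
All $\phi_j$ vanish at $\theta^*$ and $\phi_K\ge0$, so $\theta^*$ minimizes $g$. As a Moreau envelope of a $\sigma$-strongly convex function, $g$ has a $G_g$-Lipschitz gradient and is strongly convex with constant $(1/\sigma+1/G_g)^{-1}=\eta$. The numbers $\|\theta^*-c_j\|$ do not depend on the choice of the orthonormal vectors.

Let $p$ be the minimizer at $y=y_k$ when only $\phi_0,\dots,\phi_k$ are kept. Then $p=(1-q)y_k+qc$, where $c$ is a convex combination of $c_0,\dots,c_k$. Thus $\ip p{e_k}\le qv_k$, and $\ip p{e_i}=0$ for $i>k$. For $j>k$,
\[
\phi_k(p)-\phi_j(p)=\ip{c_j-c_k}{p-\theta^*}=(v_k-\omega_k)\big(\omega_k-\ip p{e_k}\big)-\sum_{k<i<j}U_i-P_j .
\]
By \eqref{eq:adm}, the first term is at least $(v_k-\omega_k)(\omega_k-qv_k)\ge P_{k+1}$. Since $P_i\ge U_i+P_{i+1}$, the whole expression is nonnegative. As in Lemma~\ref{lem:obj}, it follows that $g(y_k)$ and $\nabla g(y_k)$ do not depend on the vectors $e_i$ with $i>k$. Equation \eqref{eq:hide} completes the proof.
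\end{proof}

We next construct a learning scheme that matches these profiles. Fix weights $\mu_0,\dots,\mu_{K-1}\ge0$. Given a scalar $\nu$, set $w_0=0$, $b_0^2=\nu-\mu_0$ and, for $k<K-1$,
\begin{equation}\label{eq:rec}
\sqrt{w_{k+1}}=\frac{sb_k+\sqrt{qb_k^2+(1-q)w_k}}{1-q},\qquad
\hat b_k=b_k+s\sqrt{w_{k+1}},\qquad b_{k+1}^2=\hat b_k^2-\mu_{k+1},
\end{equation}
with all $b_k\ge0$. Call $\nu$ feasible if every number assigned to a $b_k^2$ is nonnegative. The feasible set is closed, is bounded below, and contains $\sum_k\mu_k$. We let $\nu$ be its least element. The recursion gives
\begin{equation}\label{eq:id}
(1-q)w_{k+1}=w_k+2sb_k\sqrt{w_{k+1}},\qquad \hat b_k^2-w_{k+1}=b_k^2-w_k .
\end{equation}

\begin{algorithm}[{\bf Weighted learning scheme}]\label{alg:learn}
Set $\theta_0=p_{-1}=0$. For $k<K-1$,
\begin{align*}
y_k&:=\frac{w_kp_{k-1}+2sb_k\sqrt{w_{k+1}}\,\theta_k}{(1-q)w_{k+1}},&
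p_k&:=y_k-\frac{\nabla g(y_k)}{G_g},\\
c_k&:=y_k-\frac{\nabla g(y_k)}\eta,&
\theta_{k+1}&:=\frac{b_k\theta_k+s\sqrt{w_{k+1}}\,c_k}{\hat b_k}.
\end{align*}
If $b_k=w_k=0$, take $y_k=\theta_{k+1}=\theta_k$ instead.
\end{algorithm}

If only the last weight is positive, this is ITEM. The potential below is that of~\cite{TD}, except that we withdraw $\mu_k\|\theta_k-\theta^*\|^2$ from it in every round.

\begin{lemma}\label{lem:learnup}
Under Assumption~\ref{a:l}(b), Algorithm~\ref{alg:learn} satisfies
\[
\sum_{k<K}\mu_k\|\theta_k-\theta^*\|^2\ \le\ \nu D^2\ \le\ \max_{(U,P)\in{\cal A}_K}\ \sum_{k<K}\mu_kT_k .
\]
\end{lemma}
\begin{proof}
(i) We prove the first inequality. The updates commute with translations by \eqref{eq:id}, so we translate to $\theta^*=0$ and $\|\theta_0\|\le D$. For a point $y$, write $p=y-\nabla g(y)/G_g$, $c=y-\nabla g(y)/\eta$, and
\[
\psi(y)=\frac1\sigma\Big(g(y)-g(\theta^*)-\frac{\|\nabla g(y)\|^2}{2G_g}\Big)-\frac12\|p\|^2 .
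\]
By \cite[Theorem 4]{THG}, any two points $y,y'$ satisfy
\[
g(y')\ge g(y)+\ip{\nabla g(y)}{y'-y}+\frac{\|\nabla g(y')-\nabla g(y)\|^2}{2G_g}+\frac\sigma2\|p'-p\|^2 .
\]
Since $\nabla g(y)=\sigma(p-c)$, this reads $\psi(y)\le\psi(y')+\ip c{p'-p}$. Taking $y=\theta^*$ shows that $\psi\ge0$.

Now take $y=y_k$. Use $y'=y_{k-1}$ with weight $w_k$, and $y'=\theta^*$ with weight $w_{k+1}-w_k\ge0$; terms with the factor $w_0=0$ are omitted. Because $p_k=(1-q)y_k+qc_k$, we obtain
\begin{align*}
w_{k+1}\psi(y_k)-w_k\psi(y_{k-1})&\le-\ip{c_k}{w_{k+1}p_k-w_kp_{k-1}}\\
&=-2sb_k\sqrt{w_{k+1}}\ip{c_k}{\theta_k}-qw_{k+1}\|c_k\|^2
=b_k^2\|\theta_k\|^2-\hat b_k^2\|\theta_{k+1}\|^2 .
\end{align*}
Sum over $k$, and use $\hat b_k^2=b_{k+1}^2+\mu_{k+1}$ and $\psi\ge0$. This gives the first inequality.

(ii) We construct an admissible profile with $\sum_k\mu_kT_k=\nu D^2$. By continuity and the minimality of $\nu$, some $b_k$ vanishes. Let $J$ be the first such index. For $k<J$, put $\tau_k=s\sqrt{w_{k+1}}/\hat b_k\in(0,1)$. Then \eqref{eq:id} becomes
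\begin{equation}\label{eq:tau}
w_k=w_{k+1}\Big(1+q-\frac{2q}{\tau_k}\Big),\qquad b_k^2-w_k=w_{k+1}\Big(\frac q{\tau_k^2}-1\Big).
\end{equation}
In particular, $\tau_k\ge2q/(1+q)>q$. Define
\[
U_k=\tau_kP_k,\qquad P_{k+1}=(1-\tau_k)(1-q/\tau_k)P_k\qquad(k<J).
\]
Set $U_J=P_J$ and $U_k=P_k=0$ for $k>J$. Choose $P_0>0$ so that $T_0=D^2$. This profile satisfies \eqref{eq:adm} with equality.

Let $V_k=(b_k^2-w_k)T_k+w_kP_k$. For $k<J$, equations \eqref{eq:id} and \eqref{eq:tau} give
\[
V_k-V_{k+1}-\mu_{k+1}T_{k+1}=(b_k^2-w_k)U_k+w_kP_k-w_{k+1}P_{k+1}=0 .
\]
Since $V_0=(\nu-\mu_0)D^2$ and $V_J=b_J^2P_J=0$, summation proves the claim.
\end{proof}

We can now state the main result of this section.

\begin{theorem}[{\bf Minimax error for strongly convex learning}]\label{thm:exact}
Let Assumptions~\ref{a:f}, \ref{a:x}(a) and~\ref{a:l}(b) hold. For every $K\ge1$,
\begin{equation}\label{eq:exact}
{\cal E}_K=\max_{(U,P)\in{\cal A}_K}W\big(2L\sqrt{T_0},\dots,2L\sqrt{T_{K-1}}\big),
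\end{equation}
and the objective in \eqref{eq:exact} is concave. Let $T^*$ be the tails of a maximizer, and put $r_k=\sqrt{T_k^*}$. Then all $r_k$ are positive. Algorithms~\ref{alg:sub} and~\ref{alg:learn}, run together with $\lambda=\lambda(2Lr)$ and $\mu_k=L\lambda_k/r_k$, attain ${\cal E}_K$.
\end{theorem}
\begin{proof}
Concavity follows from Lemma~\ref{lem:W}. The lower bound follows from Lemmas~\ref{lem:learnlow} and~\ref{lem:obj}, with the choices made in the proof of Theorem~\ref{thm:presc}.

Suppose that some $T_k^*$ vanishes. At every such index, $\partial W/\partial\delta_k>0$. Move a fraction $t$ of the way from the maximizer to the profile \eqref{eq:geo}. The vanishing arguments of $W$ grow by positive multiples of $\sqrt t$, and the others change by ${\cal O}(t)$. The objective increases for small $t$, a contradiction.

The objective is therefore differentiable in $T$ at $T^*$, with gradient $\mu$. Since ${\cal A}_K$ is convex, $T^*$ maximizes $\sum_k\mu_kT_k$ over admissible profiles. By Lemma~\ref{lem:learnup},
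\[
2L\sum_{k<K}\lambda_k\|\theta_k-\theta^*\|\le\sum_{k<K}\mu_k\big(\|\theta_k-\theta^*\|^2+r_k^2\big)\le2\sum_{k<K}\mu_kr_k^2=2L\sum_{k<K}\lambda_kr_k .
\]
Lemmas~\ref{lem:sub} and~\ref{lem:W} now bound the error by $W(2Lr)$.
\end{proof}

Two consequences will be used for asymptotics. Put $\underline c=2LD\sqrt s$ and $\overline c=2LD/s$.
\begin{itemize}
\item[(F1)] By \eqref{eq:geo} and Lemma~\ref{lem:learnlow}, $\theta^*$ can be hidden at levels with $2Lr_k\ge\underline c\rho^k$.
\item[(F2)] After $k$ gradient evaluations, ITEM gives $2L\|\theta_k-\theta^*\|\le\overline c\rho^k$ \cite[Theorem 3]{TD}.
\end{itemize}
From now on, implied constants may depend on the constants in the assumptions, but not on $K$ or $\eps$. Write $\ell=\ell(\eps)=\ln(1/\eps)/\ln(1/\rho)$. For $t\ge0$ we have $\min\{1,t\}\le1-(1-t)_+^2\le\min\{1,2t\}$. Hence, for each fixed $c>0$,
\begin{equation}\label{eq:loss}
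\sum_{k<K}\big(1-c\rho^k/\eps\big)_+^2=K-\ell(\eps)+{\cal O}(1)\qquad\text{whenever }\eps\le MR\text{ and }K\ge\ell(\eps).
\end{equation}

\begin{proposition}[{\bf Optimal impact of learning}]\label{prop:rate}
Under the assumptions of Theorem~\ref{thm:exact},
\[
{\cal E}_K=\frac{MR}{\sqrt{K+1}}+\frac{MR}{4\ln(1/\rho)}\,\frac{\ln K}{K^{3/2}}+{\cal O}(K^{-3/2}).
\]
\end{proposition}
\begin{proof}
By (F1), (F2) and the preceding results, ${\cal E}_K$ lies between the water levels of $(\underline c\rho^k)_{k<K}$ and $(\overline c\rho^k)_{k<K}$. Let $\eps$ be either level. Then $MR/\sqrt{K+1}\le\eps\le MR$, so $\ell(\eps)={\cal O}(\ln K)$. Equations \eqref{eq:W} and \eqref{eq:loss} give $(MR/\eps)^2=K+1-\ell(\eps)+{\cal O}(1)$. It follows that $\ell(\eps)=\ln K/(2\ln(1/\rho))+{\cal O}(1)$. Substituting this and expanding proves the claim.
\end{proof}

The scheme behind \eqref{eq:AS} is Algorithm~\ref{alg:sub} with uniform weights, $\theta_0=0$, and $\theta_{k+1}=\theta_k-\gamma_g\nabla g(\theta_k)$. The next example shows that no sharper analysis can remove its $1/K$ term.

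\begin{proposition}[{\bf Constant steplength scheme}]\label{prop:AS}
Fix $\gamma_g\in(0,2/G_g)$. Put $r=|1-\gamma_g\eta|$ and $\Delta=\min\{MR,(1-r)LD\}$. If $MR/\sqrt{K+1}\le\Delta/2$, then on some instance of the class in Theorem~\ref{thm:exact} this scheme has error at least
\[
\frac{MR}{\sqrt{K+1}}+\frac{\Delta}{4(K+1)} .
\]
\end{proposition}
\begin{proof}
Let $n=K+1$, $g(\theta)=\frac\eta2(\theta-D)^2$ and $\chi(\theta)=\min\{\Delta,L(|\theta-D|-rD)_+\}$. Then $\chi(\theta_0)=\Delta$, and $\chi(\theta_k)=\chi(\theta^*)=0$ for $k\ge1$. Define
\[
f(x,\theta)=\max\Big\{Mx^{(1)},\dots,Mx^{(n)},\ -\frac{MR}{\sqrt n},\ \chi(\theta)-\Delta-\frac{\Delta\ip{\mathbf 1}{x}}{2R\sqrt n}\Big\}.
\]
The assumptions hold with $x^*=-R\mathbf 1/\sqrt n$ and $f^*=-MR/\sqrt n$. The steplength is $R/(M\sqrt n)$.

In round $0$ the last piece is maximal. Returning its gradient gives $x_1=\Delta\mathbf 1/(2Mn)$. In round $k\ge1$, return the gradient of $Mx^{(k)}$. This piece is maximal: coordinate $k$ has not yet been decreased, and the last piece is at most $-\Delta/2$ because $x_k\ge x^*$ coordinatewise. Coordinate $n$ is never decreased, so $f(\hat x,\theta^*)\ge M\hat x^{(n)}=K\Delta/(2n^2)\ge\Delta/(4n)$.
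\end{proof}

\noindent{\bf Remark:} To guarantee an error $\eps<\Delta/2$, this scheme therefore needs $K+1\ge(MR/\eps)^2+\Delta/(4\eps)$. Together with \eqref{eq:AS}, this gives the last column of Table~\ref{tab}.

\section{Joint versus sequential schemes}\label{sec:seq}
A $K$-round method is \emph{sequential} if it spends its first $j$ rounds on learning alone, then fixes an estimate $\hat\theta$, and queries $f$ only at $\hat\theta$ in the remaining $K-j$ rounds. The index $j$ may depend on the information received. Let $\Kj(\eps)$ be the least $K$ for which some method guarantees error at most $\eps$. Let $\Ks(\eps)$ be the same quantity for sequential methods.

Suppose $\theta^*$ is hidden at levels $r_k$ and a sequential method switches in round $j<K$. Then $\|\hat\theta-\theta^*\|$ is determined and is at least $r_j$. Lemma~\ref{lem:obj} therefore applies to the remaining $N=K-j$ rounds with the constant level $r_j$. In the Lipschitz case, the choices in the proof of Theorem~\ref{thm:presc} show that error at most $\eps$ requires
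\begin{equation}\label{eq:seq}
\eps^2+N(\eps-2Lr_j)_+^2\ge M^2R^2 .
\end{equation}
This also holds for $N=0$. Conversely, by Lemmas~\ref{lem:W} and~\ref{lem:sub}, condition \eqref{eq:seq} is sufficient whenever $\|\hat\theta-\theta^*\|\le r_j$.

\subsection{Learning with prescribed accuracy}

\begin{theorem}[{\bf Sharp ratio of round counts}]\label{thm:ratio}
Let Assumptions~\ref{a:f}, \ref{a:x}(a) and~\ref{a:l}(a) hold, and let $0<\eps<MR$. Then
\[
\Ks(\eps)\le\frac e{e-1}\,\Kj(\eps)+1 .
\]
There are choices of $\eps$ and $(r_k)$ along which $\Kj\to\infty$ and $\Ks/\Kj\to e/(e-1)$.
\end{theorem}
\begin{proof}
Put $v_k=(\eps-2Lr_k)_+^2/(M^2R^2-\eps^2)$. By Theorem~\ref{thm:presc} and \eqref{eq:seq},
\[
K\triangleq\Kj=\min\Big\{k:\sum_{j<k}v_j\ge1\Big\},\qquad S\triangleq\Ks=\min_j\big(j+\lceil1/v_j\rceil\big).
\]
We may assume that $K$ is finite, in which case so is $S$. The bound is clear if $K\ge S-1$. Otherwise $v_j<1/(S-1-j)$ for all $j<K$, and
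\[
1\le\sum_{j<K}\frac1{S-1-j}\le\ln\frac{S-1}{S-1-K}.
\]
Thus $K\ge(1-1/e)(S-1)$.

For sharpness, take a large integer $S$ and put $N=\lceil S/4\rceil$ and $\eps=MR/\sqrt{N+1}$. Choose
\[
2Lr_j=\eps\Big(1-\sqrt{N/\max\{S-j,N\}}\Big).
\]
This sequence is nonincreasing and eventually zero. It gives $v_j=1/\max\{S-j,N\}$, so $\Ks=S$. For $k=\lceil(1-1/e)(S+1)\rceil$ and large $S$, we have $S-k\ge N$ and $\sum_{j<k}v_j\ge\ln\frac{S+1}{S+1-k}\ge1$. Hence $\Kj\le k$.
\end{proof}

\noindent{\bf Remark:} In this model, simultaneous learning saves at most a fraction $1/e$ of the rounds, up to rounding, whatever the rate of learning.

\subsection{Strongly convex learning}
We first prepare the smooth case. Let $t_{-1}=0$ and
\[
t_k=1+\sqrt{1+t_{k-1}^2},\qquad \beta_N=\tfrac12\Big(1+\sqrt{1+2t_{N-1}^2}\Big),\qquad E_N=\frac{G_fR^2}{2\beta_N^2}.
\]
The number $E_N$ is the minimax error after $N$ rounds when $\theta^*$ is known~\cite{KF,Drori}. We have $t_0=2$ and $1\le t_k-t_{k-1}\le\sqrt5-1$ for $k\ge1$. On $[2,\infty)$, the derivative of $\frac12\sqrt{1+2t^2}$ lies in $[2/3,1/\sqrt2]$. Together with $\beta_0=1$ and $\beta_1=2$, this gives
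\begin{equation}\label{eq:beta}
k+2\le t_k\le2k+2,\qquad \tfrac23\le\beta_{N+1}-\beta_N\le1 .
\end{equation}
For a fixed horizon $N$, put $\alpha_k=t_k$ for $k<N$, $\alpha_N=\beta_N$, and $A_k=\sum_{i\le k}\alpha_i$, with $A_{-1}=0$. Then $\alpha_k^2=2A_k$ for $k<N$, and $\alpha_N^2=A_N$.

\begin{algorithm}[{\bf Accelerated scheme}]\label{alg:ogm}
Given estimates $\theta_0,\dots,\theta_{N-1}$, set $x_0=z_0=0$ and, for $k<N$,
\[
x_k^+:=x_k-\frac{d_k}{G_f},\qquad z_{k+1}:=z_k-\frac{\alpha_kd_k}{G_f},\qquad x_{k+1}:=\frac{A_kx_k^++\alpha_{k+1}z_{k+1}}{A_{k+1}},
\]
where $d_k=\nabla_xf(x_k,\theta_k)$. Return $\hat x=x_N$.
\end{algorithm}

This is the optimized gradient method of~\cite{KF} with a moving parameter. We adapt its potential-function proof~\cite{TB}.

\begin{lemma}\label{lem:ogm}
Let Assumptions~\ref{a:f} and~\ref{a:x}(b) hold, and put $\theta_N=\theta^*$. The error of Algorithm~\ref{alg:ogm} is at most
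\[
E_N+\frac L{\beta_N^2}\sum_{k<N}\big(A_k\|\theta_{k+1}-\theta_k\|+\alpha_k\|\theta_k-\theta^*\|\big).
\]
\end{lemma}
\begin{proof}
Define $d_N$, $x_N^+$ and $z_{N+1}$ by the same formulas, and put $F_k=f(x_k,\theta_k)-f^*-\|d_k\|^2/(2G_f)$. Let the index $*$ refer to $(x^*,\theta^*)$, so that $d_*=0$ and $F_*=0$. Consider the point $x_i-(d_i-d_k)/G_f$. There, bound $f(\cdot,\theta_k)$ from below by its tangent at $x_k$, and bound $f(\cdot,\theta_i)$ from above by its quadratic majorant at $x_i$. The two functions differ by at most $L\|\theta_i-\theta_k\|$, so
\[
F_k\le F_i+\ip{d_k}{x_k^+-x_i^+}+L\|\theta_i-\theta_k\| .
\]
Use $i=k-1$ with weight $A_{k-1}$, and $i=*$ with weight $\alpha_k$. Apart from the terms containing $L$, this bounds $A_kF_k-A_{k-1}F_{k-1}$ by
\[
\alpha_k\ip{d_k}{z_k-x^*}-\frac{A_k\|d_k\|^2}{G_f}
=\frac{G_f}2\big(\|z_k-x^*\|^2-\|z_{k+1}-x^*\|^2\big)+\frac{\alpha_k^2-2A_k}{2G_f}\|d_k\|^2 .
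\]
The last term vanishes for $k<N$ and equals $-A_N\|d_N\|^2/(2G_f)$ for $k=N$. Sum over $k\le N$ and divide by $A_N=\beta_N^2$.
\end{proof}

\begin{lemma}\label{lem:smoothlow}
Let Assumptions~\ref{a:f} and~\ref{a:x}(b) hold, and let $\theta^*$ be hidden at levels $r_k$.
\begin{enumerate}
\item[(i)] If $j\ge0$ and $2Lr_k\ge2(N+1)E_N$ for $k<j$, then every method with $j+N$ rounds has worst-case error at least $E_N$.
\item[(ii)] If $\beta_N\ge6$ and $2Lr_k\ge\delta\ge0$ for $k<N$, then every method with $N$ rounds has worst-case error at least $E_N+\frac12\min\{\delta,E_N\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define $h_{k+1}=(1-1/\alpha_k)h_k$ for $k<N$. For $k\le N$, let $a_k=\sqrt{G_fh_k/\alpha_k}$ and $u_k=h_k/a_k$. Then $h_{k+1}=h_k-a_k^2/G_f$ and $G_fu_k^2=\alpha_kh_k$. By induction, $\sum_{i<k}\alpha_ih_i=2A_{k-1}h_k$ for $k\le N$, so
\[
G_f\sum_{k\le N}u_k^2=(2\beta_N^2-\beta_N)h_N .
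\]
Choose $h_0$ so that $\sum_ku_k^2=R^2$. Then $h_N-a_N^2/(2G_f)=E_N$ and $E_N\le h_N\le2E_N$. Since $\alpha_k\ge k+2$ for $k<N$, we also have $h_0\le(N+1)h_N\le2(N+1)E_N$.

(i) Give these pieces the shifts $\delta_k=0$. Place $j$ further pieces before them, each with $a=u=0$ and shift $h_0$. Lemma~\ref{lem:obj} gives the claim.

(ii) Let $y=\min\{1,\delta/E_N\}$. Take $\delta_k=yE_N$ for $k<N$, and replace $u_N$ by $(h_N+yE_N)/a_N$. Then $H_k=h_k+yE_N$ for all $k\le N$. The quantity $G_f\sum_ku_k^2$ grows by at most $3\beta_NyE_N\le G_fR^2y/4$. Divide all $a_k$ and $u_k$ by $\sqrt{1+y/4}$, and all $\delta_k$ by $1+y/4$. The hypotheses of Lemma~\ref{lem:obj} now hold, and the error is at least $E_N(1+y)/(1+y/4)\ge E_N(1+y/2)$.
\end{proof}

Let $N(\eps)$ be the number of rounds needed when $\theta^*$ is known. It equals $\lceil(MR/\eps)^2\rceil-1$ in the Lipschitz case, and $\min\{N:E_N\le\eps\}$ in the smooth case.

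\begin{theorem}[{\bf Sequential learning triples the overhead}]\label{thm:three}
Let Assumptions~\ref{a:f} and~\ref{a:l}(b) hold. Put $\kappa=1$ under Assumption~\ref{a:x}(a), and $\kappa=\frac12$ under Assumption~\ref{a:x}(b). As $\eps\to0$,
\[
\Kj(\eps)=N(\eps)+\kappa\,\ell(\eps)+{\cal O}(1),\qquad \Ks(\eps)=N(\eps)+3\kappa\,\ell(\eps)+{\cal O}(1).
\]
\end{theorem}
\begin{proof}
For fixed $c>0$, the function $t\mapsto t+c\rho^t$ is bounded below on $\R$. Since $\rho^\ell=\eps$, it follows that
\begin{equation}\label{eq:min}
j+c\rho^j\eps^{-3\kappa}\ge3\kappa\ell-{\cal O}(1)\qquad\text{uniformly in }j.
\end{equation}

(a) \emph{Lipschitz objectives.} The statement about $\Kj$ follows from \eqref{eq:W}, \eqref{eq:loss}, and the two water levels used in Proposition~\ref{prop:rate}.

For $\Ks$, put $N_0=(MR/\eps)^2-1$. By (F1) and \eqref{eq:seq}, a method that switches in round $j$ needs $N(1-\underline c\rho^j/\eps)_+^2\ge N_0$. Hence $j+N\ge N_0+j+2N_0\underline c\rho^j/\eps$, and \eqref{eq:min} gives the lower bound. For the upper bound, use (F2) with $j=\lceil3\ell\rceil$. Then $\overline c\rho^j/\eps={\cal O}(\eps^2)$, so \eqref{eq:seq} holds with some $N=N_0+{\cal O}(1)$.

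(b) \emph{Smooth objectives, upper bounds.} Put $B=\sqrt{G_fR^2/(2\eps)}$, so that $N(\eps)$ is the least $N$ with $\beta_N\ge B$.

For the joint bound, run ITEM throughout and start Algorithm~\ref{alg:ogm} in round $j=\lceil\ell/2\rceil$, always using the latest estimate. Since $A_k={\cal O}((k+1)^2)$, (F2) shows that the sum in Lemma~\ref{lem:ogm} is ${\cal O}(\rho^j)={\cal O}(\sqrt\eps)$, uniformly in $N$. The error is thus at most $E_N(1+{\cal O}(\sqrt\eps))$.

For the sequential bound, freeze the estimate in round $j=\lceil3\ell/2\rceil$. Lemma~\ref{lem:ogm} bounds the error by $E_N+\overline c\rho^j\le E_N+\overline c\,\eps^{3/2}$.

In both cases it suffices to have $\beta_N\ge B(1+{\cal O}(\sqrt\eps))=B+{\cal O}(1)$. By \eqref{eq:beta}, this holds for some $N=N(\eps)+{\cal O}(1)$.

(c) \emph{Smooth objectives, lower bounds.} Take $N=N(\eps)-1$. Then $E_N>\eps$ and $(N+1)E_N={\cal O}(\sqrt\eps)$. By (F1), Lemma~\ref{lem:smoothlow}(i) applies with some $j\ge\ell/2-{\cal O}(1)$. Hence $\Kj(\eps)>j+N$, as required.

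Now let a sequential method guarantee error $\eps$. Suppose that, against the adversary in (F1), it switches in round $j$ with $N$ rounds left. Lemma~\ref{lem:smoothlow}(i), with no preliminary rounds, gives $E_N\le\eps$. Thus $\beta_N\ge6$ for small $\eps$. Part (ii) then gives $E_N(1+y/2)\le\eps$, where $y=\min\{1,\underline c\rho^j/\eps\}$. Consequently $\beta_N\ge B(1+y/5)$. Since $\beta_{N(\eps)-1}<B$, \eqref{eq:beta} yields
\[
j+N\ge N(\eps)-1+j+\frac B5\min\{1,\underline c\rho^j/\eps\}.
\]
If the minimum equals $1$, the last term exceeds $3\ell/2$ for small $\eps$. Otherwise \eqref{eq:min} applies with $\kappa=\frac12$.
\end{proof}

\noindent{\bf Remark:} In the Lipschitz case, a joint scheme starts to make progress when the learning error reaches the order of $\eps$. A sequential scheme pays for its frozen error in each of about $\eps^{-2}$ rounds, so it does best to wait for an error of order $\eps^{3}$. For small $\eps$, this well-timed sequential scheme still has a better worst case than the constant steplength joint scheme of Proposition~\ref{prop:AS}.

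\section{Concluding remarks}
For unconstrained Lipschitz objectives with smooth strongly convex learning, we have found the best error that a deterministic method can guarantee, together with a scheme that guarantees it. The learning term in \eqref{eq:AS} can be lowered to order $K^{-3/2}\ln K$ and no further. Simultaneous learning is better than sequential learning, and Theorems~\ref{thm:ratio} and~\ref{thm:three} give sharp limits on that advantage in the two models of learning.

Several questions remain open. Our optimal schemes use the horizon and the problem constants; how much is lost without them? Do the same values hold for randomized methods? For smooth objectives, does a fixed Lipschitz constant for $\nabla_xf$ in $\theta$ reduce the coefficient $\kappa=\frac12$?

\end{document}
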